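# On the Optimality of the 4mn Cost of Boundary Steps in Limited Memory Trust-Region Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The L-BFGS trust-region algorithms of Burdakov, Gong, Zikrin and Yuan spend about $4mn$ additions and $4mn$ multiplications on a trial step, where $n$ is the number of variables and $m$ is the number of stored pairs. We prove a lower bound for steps restricted by the trust region at iterations that store a new pair. The model of computation is exact real arithmetic with polynomial root extraction, and all work done before the new gradient arrives is free. For $m\ge2$, $n\ge 2m+2$ and almost all data, every program needs at least $4(m-1)n-8m^2$ additions and half as many multiplications. This holds for the exact Euclidean and $(P,2)$ steps with a positive multiplier, and for the $(P,\infty)$ step with all eigenvector coordinates truncated. It also holds for the nearly-exact steps given by at least $\log_2(2m)$ Newton iterations started from zero. The bounds are asymptotically twice what counting the stored numbers can give. For the exact steps, the leading constants 4 and 2 are each optimal when $m\to\infty$ and $m^2=o(n)$.

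**Keywords:** Limited Memory Methods; Trust Region Methods; Shape-Changing Norm; Algebraic Complexity; Lower Bounds; Monodromy.

**Mathematics Subject Classification:** 90C53, 90C06, 68Q17, 65Y20.

## 1 Introduction

We study the arithmetic cost of solving the trust-region subproblem

$$\min_{\|s\|\le\Delta}\; g^Ts+\tfrac12 s^TBs, \tag{1}$$

where $g\in\mathbb R^n$ is the current gradient and $B$ is the limited memory BFGS (L-BFGS) matrix built from $m$ pairs of vectors [7, 14].

For nearly-exact solutions in the Euclidean norm, the method of Erway and Marcia [8] takes $O(m^2n)$ operations. One version of the method of Burke, Wiegmann and Xu [6] has worst-case leading cost $6mn$. Burdakov, Gong, Zikrin and Yuan [4] lowered the leading cost to $4mn$, both for the Euclidean norm and for two shape-changing norms that they introduced. An operation in these counts is a multiplication together with an addition. The later dense initialization of Brust et al. [3] and the regularized method of Kanzow and Steck [11] have the same leading cost.

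The term $4mn$ arises because each of the $2mn$ stored numbers is used twice, once to project the gradient and once to assemble the step. It is not evident that both uses must be paid for. For instance, a product with a symmetric matrix needs only one bilinear multiplication per independent entry [18].

The closest lower bounds that we know come from the parameter counting of Motzkin [13] and Belaga [2]; see also Winograd [17] for matrix-vector products and [5, Chapter 5]. In this method an addition accounts for one parameter and a multiplication for two. Applied directly to (1), it cannot give more than about $2mn$ additions or $mn$ multiplications.

The aim of this paper is to close this gap. For the boundary steps specified in Section 2, with $m\ge2$ and $n\ge2m+2$, we prove that almost all data require

$$(2m+D-4)\,n-8m^2 \tag{2}$$

additions, and half as many multiplications, in exact arithmetic. Here $D=2m$ for the exact steps, and $D=\min(2m,2^j)$ for the step obtained after $j$ Newton iterations from zero.

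The proof counts the stored data twice, in two disjoint parts of the computation. The step is a multivalued algebraic function of $g$, and the location of its branch points encodes the stored vectors. A program therefore cannot tell the branches apart before it has made about $2mn$ additions. The rest of the program can produce every branch from the same intermediate results. Together the branches encode the stored vectors again, so the rest also needs about $2mn$ additions.

Galois theory has been used before in the complexity of algebraic functions [15] and to exclude solutions by radicals in optimization [1]. Sign changes of normalized eigenvectors around complex eigenvalue collisions are familiar from the theory of exceptional points [10]. Identifying a Galois group by means of a local transposition is also standard [9].

Section 2 defines the steps and the model of computation. Section 3 constructs data that occur in runs of the algorithms of [4]. Section 4 shows how to split a computation, and Section 5 finds the branches of each step. The lower bound is proved in Section 6, and its sharpness is discussed in Section 7. Section 8 lists the questions left open.

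## 2 Trial steps and their cost

### 2.1 Boundary steps

A *state* is a tuple
$$\mathcal S=(s_1,y_1,\dots,s_{m-1},y_{m-1},\,s_m,\,g^-,\,\Delta).$$
It consists of the retained pairs, the last step, the previous gradient and the radius. It is *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every state is generic. Throughout, $m\ge2$, $n\ge2m+2$ and $r=2m$.

The new gradient $g$ gives $y_m=g-g^-$. As in [4], a pair is stored only if

$$s_i^Ty_i>\kappa\|s_i\|\|y_i\|, \tag{3}$$

where $\kappa\in(0,1)$ is fixed and $\|\cdot\|$ now denotes the Euclidean norm. We assume that all $m$ pairs satisfy (3). The matrix $B$ is the result of their BFGS updates applied to $\delta I$, where $\delta=y_m^Ty_m/s_m^Ty_m$.

Let $\mathcal V$ be the span of the pairs. Let $p_1,\dots,p_r$ be orthonormal eigenvectors of $B$ in $\mathcal V$, with eigenvalues $\lambda_1,\dots,\lambda_r$. For the states considered here and almost all $g$, we shall see that $\dim\mathcal V=r$ and that these eigenvalues are distinct. Put $\gamma_i=p_i^Tg$, and let the subscript $\perp$ denote the component orthogonal to $\mathcal V$. The shape-changing norms of [4] are
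$$\|s\|_{P,\infty}=\max\big(\max_i|p_i^Ts|,\ \|s_\perp\|\big),\qquad \|s\|_{P,2}=\max\big(\|s-s_\perp\|,\ \|s_\perp\|\big).$$

The steps of [4, Sections 3 and 4] have the form

$$s=-\sum_{i=1}^r v_ip_i-\theta g_\perp . \tag{4}$$

The value of the scalar $\theta$ plays no part in our proofs. Define

$$\varphi(\sigma)=\sum_{i=1}^r\frac{\gamma_i^2}{(\lambda_i+\sigma)^2}+\frac{g_\perp^Tg_\perp}{(\delta+\sigma)^2} \tag{5}$$

for the Euclidean norm, and omit the last term for the $(P,2)$ norm. We consider three kinds of steps.

**(a)** The exact $(P,\infty)$ step when $|\gamma_i|>\lambda_i\Delta$ for all $i$. Here $v_i=\Delta\operatorname{sign}\gamma_i$.

**(b)** The exact Euclidean or $(P,2)$ step when $\varphi(0)>\Delta^2$. Here $v_i=\gamma_i/(\lambda_i+\sigma)$, where $\sigma>0$ solves $\varphi(\sigma)=\Delta^2$.

**(c)** The nearly-exact version of (b), in which $\sigma$ is replaced by the $j$-th Newton iterate, $j\ge1$, of Moré and Sorensen [12]:

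$$\sigma_0=0,\qquad \sigma_{l+1}=\sigma_l+2\Big(1-\frac{\sqrt{\varphi(\sigma_l)}}{\Delta}\Big)\frac{\varphi(\sigma_l)}{\varphi'(\sigma_l)}. \tag{6}$$

### 2.2 Model of computation

A *program* receives $g$ and returns $s$. It may add, subtract, multiply, divide, and branch on comparisons. It may also extract a specified real root of a monic polynomial whose coefficients it has computed. Subtractions count as additions, divisions count as multiplications, and comparisons are free. A root of degree $k$ is charged $2k$ additions and $2k$ multiplications, about the price of one Newton iteration by Horner's rule.

The program and its real constants may depend on the state in an arbitrary way. Thus memory is unlimited, and any factorization or other preprocessing of the earlier data is free.

## 3 A family of model states

### 3.1 Construction

Put $d=2m-2$. Let $e$ be the first coordinate vector, and identify its orthogonal complement with $\mathbb R^{n-1}$. Choose a real $(n-1-d)\times d$ matrix $X$ with algebraically independent entries. Let $U\subset\mathbb R^{n-1}$ be the column space of $\binom{I}{X}$, and let $q_1,\dots,q_d$ be an orthonormal basis of $U$. Denote by $K_0\subset\mathbb C$ the algebraic closure of the field generated by the entries of this basis.

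Fix a rational $\eta>0$ with $(1+\eta^2)^{-1/2}>\kappa$, and put $\tau_0=(m-1)(1+\eta^2)$. A *model state* is given by

$$s_i=q_{2i-1},\quad y_i=i\,(q_{2i-1}+\eta q_{2i})\quad(i<m),\qquad s_m=e,\quad g^-=-\tau e. \tag{7}$$

We use two choices of the remaining parameters.

- *Type I:* $\Delta=1$, and $\tau>\tau_0$ is transcendental over $K_0$.
- *Type II:* $\tau=\tau_0$, and $\Delta>1$ is transcendental over $K_0$.

Write $y=y_m=g+\tau e=(c,z)$ with $z\in\mathbb R^{n-1}$. Then $\delta=(c^2+z^Tz)/c$ and

$$B=\begin{pmatrix}0&0\\0&G\end{pmatrix}+\frac{yy^T}{c}. \tag{8}$$

Here $G=\delta I$ on $U^\perp$, and in the plane of $q_{2i-1},q_{2i}$ the matrix $G$ has the block

$$G_i=\begin{pmatrix}i&i\eta\\ i\eta&i\eta^2+\delta\end{pmatrix},\qquad G_i^{-1}=\begin{pmatrix}1/i+\eta^2/\delta&-\eta/\delta\\-\eta/\delta&1/\delta\end{pmatrix}. \tag{9}$$

Since $g=(B-\tau I)e\in\mathcal V$, we have $g_\perp=0$. The two versions of (5) therefore coincide.

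The following result shows that these states occur in practice on suitable functions. We suppress the stopping test, and we leave $B$ unchanged when a pair fails (3).

**Lemma 1** *For every model state and every $g$, there is a smooth function with compact support on which Algorithm 1 of [4], with $x_0=0$, $\Delta_0=\Delta$ and any of the above solvers, reaches this state and then receives the gradient $g$. The retained pairs are reproduced up to positive factors, which do not affect $B$.*

*Proof.* Values and gradients at finitely many distinct points can be interpolated by such a function. We prescribe the values so that every ratio of actual to predicted reduction is $1/2$. Then all steps are accepted and the radius stays fixed. It remains to prescribe the gradients. Assume for the moment that all steps are full quasi-Newton steps.

Let $\bar g$ be the current gradient and $\bar s=-B^{-1}\bar g$ the pending step. Let $v$ be a unit vector orthogonal to all iterates and gradients so far. At the end of $\bar s$, prescribe the gradient $\bar g-av$ with $a>0$. The resulting pair fails (3), and the next step is $\bar s+(a/\delta)v$. At its end, prescribe $-bv$. The inner product of the new pair is $\bar g^TB^{-1}\bar g-a(b-a)/\delta$, so this pair also fails (3) when $b$ is large. The next step is $(b/\delta)v$.

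In round $i<m$, take $v=q_{2i-1}$, and prescribe $-bv+(b/\delta)y_i$ at the end of that step. This stores the pair $(b/\delta)(s_i,y_i)$. The first round starts directly from the gradient $-bq_1$. The iterates are distinct, because within a round their components along $v$ increase, and by (9) the step pending after round $i$ is the first to have a nonzero component along $q_{2i}$.

Scale all these gradients by a small common factor, so that the steps are indeed interior. Finish with a round in which $v=e$, $a$ is small and $b=\tau$. Its last step is $\min(\tau/\tau_0,\Delta)e=e$. $\square$

The conditions of Section 2.1 hold at these states on nonempty open sets of gradients. For type I, fix a general $y$ satisfying (3). The matrix $B$ does not depend on $\tau$, and formula (11) below shows that all $|\gamma_i|\to\infty$ as $\tau\to\infty$. So the conditions of (a) and (c) hold near $y$ when $\tau$ is large. For type II, the choice $y=ce$ gives $B^{-1}g=(1-\tau/c)e$. So the condition of (b) holds nearby when $c>0$ is small.

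### 3.2 Spectrum

From now on $g$ is a complex variable, transposition involves no complex conjugation, and $F=\mathbb C(g)$.

The characteristic polynomial of $G_i$ is $\lambda(\lambda-\delta)-i\big((1+\eta^2)\lambda-\delta\big)$. For $\delta>0$ its roots are distinct and differ from $0$ and $\delta$. A root shared by two blocks would be a root of $\lambda(\lambda-\delta)$. Hence the eigenvalues $\mu_1,\dots,\mu_d$ of $G$ on $U$ are distinct algebraic functions of $\delta$.

Let $u_1,\dots,u_d$ be the coordinates of $z$ along the corresponding unit eigenvectors, and put
$$\omega=z^Tz-\sum_{l=1}^d(q_l^Tz)^2 .$$
This quadratic form in $z$ has kernel $U$ and rank $n-1-d\ge3$, so it is irreducible. By (8), the $\lambda_i$ are the zeros of

$$\psi(\lambda)=\psi_0(\lambda)+\frac{\omega}{\delta-\lambda},\qquad \psi_0(\lambda)=c-\frac{c^2}{\lambda}+\sum_{l=1}^d\frac{u_l^2}{\mu_l-\lambda}. \tag{10}$$

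Let $\chi\in F[\lambda]$ be the monic numerator of $\psi$, which has degree $r$. The vector $(\operatorname{diag}(0,G)-\lambda_iI)^{-1}y$ is an eigenvector of $B$, and its inner product with itself is $\psi'(\lambda_i)$. Therefore

$$p_i=\frac{(\operatorname{diag}(0,G)-\lambda_iI)^{-1}y}{\sqrt{\psi'(\lambda_i)}},\qquad \gamma_i^2=\frac{(\lambda_i-\tau)^2c^2}{\lambda_i^2\,\psi'(\lambda_i)}. \tag{11}$$

**Lemma 2** *The polynomial $\chi$ is irreducible over $F$. Near a general point of the quadric $\omega=0$, its roots are holomorphic, distinct, and different from $0$ and $\tau$. One of them, say $\lambda_1$, equals $\delta$ on the quadric. The function $\psi'(\lambda_1)$ has a simple pole along the quadric, while $\psi'(\lambda_i)$ is holomorphic and nonzero for $i>1$.*

*Proof.* Let $K$ be the algebraic closure of $\mathbb C(c,\delta)$. Over $K$, the coordinates of $z$ are subject to the one relation $\omega=c(\delta-c)-\sum u_l^2$. In suitable complex coordinates on $U^\perp$, the form $\omega$ is linear in one coordinate. Hence the compositum $KF$ is purely transcendental over $K(u)$, and it suffices to prove irreducibility over $K(u)$.

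Eliminating $\omega$ gives
$$\psi=c-\frac{c^2}{\lambda}+\frac{c(\delta-c)}{\delta-\lambda}+\sum_l u_l^2\Big(\frac1{\mu_l-\lambda}-\frac1{\delta-\lambda}\Big).$$
Over $K(\lambda)$, this is a diagonal quadric in $d\ge2$ variables whose coefficients and constant term are all nonzero. It is therefore irreducible. Moreover, $\chi$ has no root in $K$. Indeed, $0$, $\delta$ and the $\mu_l$ are poles of $\psi$, and at any other point of $K$ the coefficient of $u_1^2$ is nonzero. Gauss's lemma now gives irreducibility.

Next we find a point of the quadric at which all $u_l\ne0$ and the roots of $\chi$ are simple and different from $\tau$. Choose a real $\delta>0$ with $\tau\notin\{\delta,\mu_1,\dots,\mu_d\}$, and choose $c\in(0,\delta)$. Let $z$ range over the sphere in $U$ with $z^Tz=c(\delta-c)$. Since the $\mu_l$ are distinct, $\psi_0(\delta)$ and $\psi_0(\tau)$ are nonconstant on this sphere. So they and all $u_l$ are nonzero for almost every such $z$. By interlacing, $\psi_0$ then has $r-1$ simple zeros, and the remaining root of $\chi$ is $\delta$.

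These conditions are Zariski open, so they hold at a general point of the irreducible quadric. Near such a point, (10) gives
$$\omega=(\lambda_1-\delta)\psi_0(\lambda_1),\qquad \psi'(\lambda_1)=\psi_0'(\lambda_1)+\frac{\psi_0(\lambda_1)^2}{\omega}.$$
For $i>1$, we have $\psi'(\lambda_i)=\psi_0'(\lambda_i)\neq0$ on the quadric. $\square$

In particular, at a model state $\dim\mathcal V=r$, the $\lambda_i$ are distinct and different from $\delta$, and the $\gamma_i$ are nonzero as functions of $g$. Each of these properties is the nonvanishing of a rational function of $(\mathcal S,g)$ with rational coefficients. They therefore hold at generic states as well.

## 4 Splitting a computation

### 4.1 Loops and polynomials with few parameters

Let $E$ be a finite Galois extension of $F$ containing the algebraic functions under discussion. We regard its elements as germs at a general base point. Analytic continuation along loops that avoid a suitable hypersurface yields exactly the group $\operatorname{Gal}(E/F)$ [9]. A small perturbation moves a loop off any further hypersurface.

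For a nonzero $h\in\mathbb C[g]$, an *$h$-loop* is a loop that is contractible in $\{h\ne0\}$. The $h$-loops yield a normal subgroup $N_h$ of $\operatorname{Gal}(E/F)$. It is generated by the small loops around irreducible hypersurfaces not contained in $\{h=0\}$, that is, by their inertia groups. This last description is algebraic. Consequently, statements about the action of $N_h$ are preserved when a field automorphism of $\mathbb C$ is applied to the state and to the coefficients of $h$.

Let $\operatorname{td}(h)$ be the transcendence degree over $\mathbb Q$ of the field generated by the ratios of the coefficients of $h$. We use two properties.

**(P1)** If $h_1$ divides $h$, then $\operatorname{td}(h_1)\le\operatorname{td}(h)$. Indeed, the coefficient ratios of a factor are algebraic over those of $h$.

**(P2)** If $\alpha_1,\alpha_2,\dots$ are automorphisms of $\mathbb C$, then a subsequence of suitable scalar multiples of $\alpha_\nu(h)$ converges to a polynomial $h_\infty\ne0$ with $\operatorname{td}(h_\infty)\le\operatorname{td}(h)$. To see this, choose a coefficient that has the largest modulus for infinitely many $\nu$, normalize it to 1, and use compactness. Every polynomial relation over $\mathbb Q$ among the normalized coefficients of $h$ passes to the limit.

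Put

$$A=d(n-1-d)-1. \tag{12}$$

A polynomial whose coefficient ratios determine $U$ by rational operations determines $X$, and so has $\operatorname{td}\ge A+1$. The form $\omega$ is an example.

### 4.2 Counting parameters in two parts

In the next lemma, $W$ denotes either the number of additions or twice the number of multiplications.

**Lemma 3** *Suppose that a sequence of instructions without branching computes $s\in E^n$ from $g$ at cost $W$. Then there is a nonzero polynomial $h$ with $\operatorname{td}(h)<A$ for which one of the following holds: $N_h$ fixes $s$, or the entries of the vectors in the $N_h$-orbit of $s$ generate a field of transcendence degree at most $W-A+n+2$ over $\mathbb Q$.*

*Proof.* Enlarge $E$ to contain all computed values. If $W$ counts additions, give each addition weight 1. Otherwise, give each multiplication weight 2. In both cases give a root of degree $k$ weight $k$, and give the other instructions weight 0.

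We use the normalization of Motzkin and Belaga, extended to roots. Suppose that instructions of total weight $w$ start from elements of a field $K$ and from a list $x$ of further inputs. We claim that there is a subfield $K_1\subset K$, generated over $\mathbb Q$ by at most $w$ elements, such that each computed value has the form $av$ in the first case, or $a+v$ in the second, with $a\in K$ and $v$ algebraic over $K_1(x)$.

This follows by induction. In the first case, products and quotients preserve the form. For a sum with $a\ne0$, write $av\pm a'v'=a\big(v\pm(a'/a)v'\big)$ and adjoin $a'/a$. In the second case, sums preserve the form, and for a product or quotient we adjoin both $a$ and $a'$. For a root, we adjoin the $k$ elements $a$ that belong to its coefficients. This proves the claim.

Cut the sequence after its longest initial part of weight less than $A$. Apply the claim to this part with $K=\mathbb C$ and $x=g$. Consider the minimal polynomials over $K_1(g)$ of the resulting elements $v$. Let $h\in K_1[g]$ be the product of the denominators of their coefficients and the numerators of their discriminants. Then $\operatorname{td}(h)<A$. These elements do not branch in $\{h\neq0\}$, so every value in the initial part lies in the fixed field $L$ of $N_h$. If no instructions remain, $N_h$ fixes $s$.

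Otherwise, let $w'$ be the total weight of the remaining instructions, and let $w_1$ be the weight of the first of them. The initial part has weight at least $A-w_1$. If $w_1>2$, that instruction is a root and contributes at least $2w_1$ to $W$. In all cases,
$$W\ge(A-w_1)+w'+(w_1-2)=A+w'-2.$$

Apply the claim to the remaining instructions with $K=L$ and $x$ empty. Adjoin also the $n$ elements $a$ that belong to the outputs. Then $s$ is algebraic over a subfield of $L$ generated by at most $w'+n$ elements. Since $N_h$ fixes this subfield, the whole orbit of $s$ is algebraic over it. $\square$

## 5 Branches of the trial steps

In this section the state is a model state, and $h\ne0$ is any polynomial with $\operatorname{td}(h)<A$.

### 5.1 Eigenvectors

**Lemma 4** *For each $i$, the group $N_h$ contains an element that changes the sign of $p_i$ and fixes all eigenvalues and all $p_l$ with $l\ne i$.*

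*Proof.* By (P1), $\omega$ does not divide $h$. A small loop around the quadric $\omega=0$ at a general point is therefore an $h$-loop. By Lemma 2 and (11), it has the stated effect for $i=1$. The full Galois group permutes the pairs $\pm p_i$ transitively, because $\chi$ is irreducible. Since $N_h$ is normal, the result holds for every $i$. $\square$

### 5.2 Exact multiplier

**Lemma 5** *At a model state of type II, $N_h$ permutes the $2r$ roots of $\varphi(\sigma)=\Delta^2$ transitively.*

*Proof.* Put $T=\Delta^2$. The function $\varphi$ has coefficients in $K_0(g)$, and $T$ is transcendental over this field. Let $\Gamma$ be the Galois group of $\varphi(\sigma)=T$ over $K_0(g,T)$. It is the monodromy group obtained when both $g$ and $T$ vary. It is transitive, because the equation, cleared of denominators, is linear in $T$ with coprime coefficients.

Let $\Gamma_0$ be the Galois group of the same equation over $F$. It equals the group over $K'(g)$, where $K'$ is the algebraic closure of $K_0(T)$ in $\mathbb C$. Hence $\Gamma_0$ is normal in $\Gamma$.

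Choose a smooth point $g^\circ\in K_0^n$ of the quadric at which Lemma 2 applies and $h\ne0$. This is possible because the points with coordinates in $K_0$ are Zariski dense in the quadric. Write
$$\varphi(\sigma)=\frac{\gamma_1^2}{(\lambda_1+\sigma)^2}+\varphi_0(\sigma).$$
By (11), $\gamma_1^2$ has a simple zero along the quadric. At $g^\circ$, the function $\varphi_0$ has degree $2r-2$ and coefficients in $K_0$. So $T$ is not a critical value of $\varphi_0$, and $T\ne\varphi_0(-\delta)$.

For $g$ near $g^\circ$, it follows that $2r-2$ roots are holomorphic. The other two, $\sigma'$ and $\sigma''$, lie near $-\delta$ and satisfy
$$\sigma+\lambda_1=\pm\gamma_1\big(T-\varphi_0(\sigma)\big)^{-1/2}.$$
The small loop around the quadric exchanges them. Thus $N_h$ contains a transposition.

The roots of $\varphi_0=T$ at $g^\circ$ are permuted transitively by finitely many loops of $T$. We choose these loops to avoid $0$, $\varphi_0(-\delta)$ and the critical values, and follow them with $g$ fixed close to $g^\circ$. This shows that the stabilizer of $\{\sigma',\sigma''\}$ in $\Gamma$ is transitive on the other roots.

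Call two roots equivalent if they are equal or their transposition lies in $\Gamma$. This is a $\Gamma$-invariant equivalence relation. By the preceding paragraph, the class of $\sigma'$ is either $\{\sigma',\sigma''\}$ or the set of all roots.

Suppose that it is $\{\sigma',\sigma''\}$. Then these two roots have the same stabilizer. Since $T=\varphi(\sigma')=\varphi(\sigma'')$, we obtain $K_0(g,\sigma')=K_0(g,\sigma'')$. Hence $\sigma''=M(\sigma')$ for a fractional linear map $M\neq\mathrm{id}$ over $K_0(g)$, and $\varphi\circ M=\varphi$. The map $M$ permutes the $r\ge4$ poles of $\varphi$ and fixes at most two of them. So $M(-\lambda_i)=-\lambda_l$ for some $l\ne i$. Comparing the leading terms at $-\lambda_i$ gives
$$\gamma_l=\pm M'(-\lambda_i)\,\gamma_i .$$
The automorphism of Lemma 4 changes the sign of the right-hand side only, which is a contradiction.

Therefore $\Gamma$ is the full symmetric group. A normal subgroup of a symmetric group that contains a transposition is the whole group. We apply this first to $\Gamma_0$ and then to the image of $N_h$ in $\Gamma_0$. $\square$

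### 5.3 Newton iterates

The iterate $\sigma_j$ has at most $2^j$ branches, one for each choice of the square roots in (6).

**Lemma 6** *At a model state of type I, the $2^j$ branches of $\sigma_j$ are distinct, and $N_h$ permutes them transitively.*

*Proof.* Introduce scaled variables $a$, $w$, $x$ by
$$\tau=\varepsilon^2,\qquad c=\varepsilon^2a,\qquad z=\varepsilon w,\qquad \sigma=\varepsilon^2(x-1).$$
The polynomial $\hat h(a,w)=h(\varepsilon^2(a-1),\varepsilon w)$ has $\operatorname{td}(\hat h)\le A$. Since $\varepsilon$ is transcendental over $K_0$, there are automorphisms $\alpha_\nu$ of $\mathbb C$ that fix $K_0$ and satisfy $\alpha_\nu(\varepsilon)\to0$. It suffices to prove the lemma after applying one of them. By (P2), we may thus assume that $\varepsilon$ is arbitrarily small and that $\hat h$ is arbitrarily close to a fixed $h_\infty\ne0$ with $\operatorname{td}(h_\infty)\le A$.

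Put
$$\xi=(G+\sigma I)^{-1}w,\qquad \Lambda=\frac{a^2}{a+w^T\xi},\qquad b=\frac{a\,\xi}{a+w^T\xi}.$$
Block elimination in (8) gives $(B+\sigma I)^{-1}e=(1,-\varepsilon b)/(\sigma+\varepsilon^2\Lambda)$. Since $g=(B+\sigma I)e-(\sigma+\tau)e$, we obtain

$$\varphi=\frac{(1-\Lambda)^2+\varepsilon^2x^2\,b^Tb}{(x-1+\Lambda)^2}. \tag{13}$$

Here $\Lambda=\Lambda_0+O(\varepsilon^2)$ and $b=b_0+O(\varepsilon^2)$. The limits depend only on $(a,w)$. They are evaluated at $\sigma=0$ and $\delta=\rho/a$, where $\rho=w^Tw$.

We first choose a point with $\Lambda_0=1$ at which $h_\infty$ does not vanish. With $w_l=q_l^Tw$, define
$$H_0=\sum_{i<m}\frac{w_{2i-1}^2}{i},\qquad H_1=\sum_{i<m}\big((\eta^2-1)w_{2i-1}^2-2\eta\, w_{2i-1}w_{2i}\big).$$
By (9), in the limit $w^T\xi=a+H_0+aH_1/\rho$. Hence
$$\Lambda_0-1=\frac{\Psi}{\rho\,(a+w^T\xi)},\qquad \Psi=\rho a^2-(2\rho+H_1)a-\rho H_0 .$$

The polynomial $\Psi$ is irreducible. Indeed, its coefficients with respect to $a$ are coprime, because $\rho$ is irreducible and does not divide $H_1$. Its discriminant $(2\rho+H_1)^2+4\rho^2H_0$ is a sum of nonzero forms of degrees 4 and 6. Such a sum is not a square, since a square would also have a nonzero part of degree 5.

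The coefficient ratios of $\Psi$ determine $H_1$, whose kernel is $U^\perp$. By (P1), $\Psi$ does not divide $h_\infty$. On $\Psi=0$ we have $b_0=G^{-1}w/a$. Every real $w$ with $H_0(w)>0$ gives a real point of this hypersurface with $a>0$, and there $b_0^Tb_0>0$. We can therefore choose a smooth point $(a^\circ,w^\circ)$ of $\Psi=0$ at which $a$, $\rho$, $h_\infty$ and $\beta^2:=b_0^Tb_0$ are all nonzero.

Choose a direction $v$ along which $\Lambda_0$ has derivative $\beta$ at this point, and consider the disc
$$(a,w)=(a^\circ,w^\circ)+\varepsilon tv,\qquad |t|\le2 .$$
For $\varepsilon$ small and $\hat h$ close to $h_\infty$, the polynomial $\hat h$ has no zero on this disc. So every loop in it is an $h$-loop.

On the disc, (13) gives $\varphi=\varepsilon^2\beta^2\Phi$, where
$$\Phi=1+t^2/x^2+O(\varepsilon).$$
The function $\Phi$ is rational in $(x,t,\varepsilon)$, and it is holomorphic at $\varepsilon=0$ when $x\ne0$. Iteration (6) becomes

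$$x_0=1,\qquad x_{l+1}=x_l+2\big(1-\varepsilon\beta\sqrt{\Phi(x_l)}\big)\frac{\Phi(x_l)}{\partial_x\Phi(x_l)}. \tag{14}$$

At $\varepsilon=0$, this reads $x_{l+1}=-x_l^3/t^2$. Its solution is $\bar x_l=(-1)^lt^{1-3^l}$, and the square root taken at stage $l$ is
$$R_l=\sqrt{1+t^{2\cdot3^l}}.$$
A loop around $t=\exp\big(\pi\sqrt{-1}/(2\cdot3^l)\big)$ changes the sign of $R_l$ and fixes $R_0,\dots,R_{l-1}$. These loops, for $0\le l<j$, generate all sign changes of $R_0,\dots,R_{j-1}$. In particular, the $R_l$ are linearly independent over $\mathbb C(t)$.

Choose the loops to avoid $t=0$ and the zeros of all $R_l$. For small $\varepsilon$, all $2^j$ versions of (14) are holomorphic along them and are permuted in the same way as their limits. Expanding (14) gives
$$x_j=\bar x_j+\varepsilon\Big(C(t)+\sum_{l<j}\pm C_l(t)R_l\Big)+O(\varepsilon^2),$$
where $C$ does not depend on the signs and
$$C_l=\beta\Big(\frac{\bar x_l^3}{t^2}+\bar x_l\Big)\prod_{l<i<j}\Big(-\frac{3\bar x_i^2}{t^2}\Big)\ne0 .$$
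By the independence of the $R_l$, different signs give different values of $x_j$ at a general base point when $\varepsilon$ is small. $\square$

## 6 Lower bound

We first pass from model states to generic states. Put $D=2m$ for steps (a) and (b), and $D=\min(2m,2^j)$ for step (c). Call a state *admissible* for a step if it is generic or is a model state of the matching type, namely type I for (a) and (c), and type II for (b).

**Lemma 7** *Let the state be admissible, and let $s$ be an algebraic function of $g$ of the form (4) given by (a), (b) or (c). If $h\ne0$ and $\operatorname{td}(h)<A$, then the $N_h$-orbit of $s$ contains $D$ linearly independent vectors.*

*Proof.* We begin by extending Lemmas 4–6 to a generic state $\mathcal S$. Tuples with algebraically independent entries are dense, and any two of them are related by an automorphism of $\mathbb C$. So there are automorphisms $\alpha_\nu$ for which $\alpha_\nu(\mathcal S)$ converges to a model state of the required type. By (P2), we may assume that $\alpha_\nu(h)\to h_\infty$ after scaling, where $\operatorname{td}(h_\infty)<A$.

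Apply the relevant lemma to the model state and $h_\infty$. Its conclusion is realized by finitely many $h_\infty$-loops. Choose them so that, along them, the eigenvalues and roots involved are simple and all denominators and radicands are nonzero. By compactness of the contracting homotopies, they are $\alpha_\nu(h)$-loops for large $\nu$. By the implicit function theorem, they permute the nearby branches at $\alpha_\nu(\mathcal S)$ in the same way. Applying $\alpha_\nu^{-1}$, we obtain Lemmas 4 and 6 for $\mathcal S$.

For the equation $\varphi=\Delta^2$, we obtain an $N_h$-orbit containing at least $2r$ roots, out of at most $2r+2$. Since $\Delta$ is transcendental over the other entries of $\mathcal S$, we have groups $\Gamma$ and $\Gamma_0$ as in Lemma 5, with $\Gamma$ transitive and $\Gamma_0$ normal in it. The orbits of a normal subgroup of a transitive group have equal size. An orbit containing more than half of the roots therefore forces first $\Gamma_0$, and then $N_h$, to be transitive.

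Now let the state be any admissible one. Projection onto $\mathcal V$ is defined over $F$, so it suffices to find $D$ independent vectors in the orbit of the projection of $s$.

In case (a), this projection is $-\Delta\sum_i\pm p_i$. By Lemma 4, the span of its orbit contains every $p_i$.

In cases (b) and (c), the projection is $-\sum_i\gamma_ip_i/(\lambda_i+\sigma)$, which is a rational function of $\sigma$ over $F$. Its orbit contains its values at $D$ distinct conjugates $\sigma^{(1)},\dots,\sigma^{(D)}$ of the multiplier. These values are independent, because all $\gamma_i\ne0$ and the Cauchy matrix $\big(1/(\lambda_i+\sigma^{(l)})\big)$ has rank $D$. $\square$

We can now prove the main result.

**Theorem 8** *Let $m\ge2$ and $n\ge2m+2$. Fix one of the steps (a), (b), (c) and a state admissible for it. Let $\Omega$ be a nonempty open set of gradients on which (3) and the defining condition of the step hold. Then every program, in the sense of Section 2.2, that returns this step on $\Omega$ performs at least*
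$$(2m+D-4)\,n-8m^2$$
*additions, and at least half this number of multiplications, for almost every $g\in\Omega$. In particular, it performs at least $4(m-1)n-8m^2$ additions for steps (a) and (b), and for step (c) with $2^j\ge2m$.*

*Proof.* A program has countably many computation paths, and the inputs that follow a given path form a semialgebraic set. So almost every $g\in\Omega$ is an interior point of such a set. Fix one of these paths. On some ball in $\Omega$, its intermediate values and the eigenvectors are analytic algebraic functions of $g$. Lemma 3 applies to the path and gives a polynomial $h$.

By Lemma 7, the $N_h$-orbit of $s$ contains $D\ge2$ independent vectors. Hence the second alternative of Lemma 3 holds. It remains to bound the transcendence degree of the orbit from below.

Suppose that a $k$-dimensional subspace of an $N$-dimensional coordinate space is a generic point of the Grassmannian. This means that its field of definition has transcendence degree $k(N-k)$ over $\mathbb Q$. The subspace is determined by any $k'$ independent vectors in it together with $(k-k')(N-k)$ further coordinates. So the entries of those $k'$ vectors have transcendence degree at least $k'(N-k)$.

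By (4), the orbit of $s$ lies in the span of $s_1,y_1,\dots,s_{m-1},y_{m-1},s_m,g^-,g$. At a generic state this span is generic, with $k=2m+1$ and $N=n$, and we take $k'=D$. At a model state, delete the first coordinate. The span becomes $U+\operatorname{span}(z)$, which is generic with $k=2m-1$ and $N=n-1$, and we take $k'=D-1$. In both cases the transcendence degree is at least $(D-1)(n-2m-1)$.

Combining this with Lemma 3 and (12), and using $D\le 2m$, we get
$$\begin{aligned}W&\ge A+(D-1)(n-2m-1)-n-2\\&=(2m+D-4)n-(2m-2)(2m-1)-(D-1)(2m+1)-3\\&\ge(2m+D-4)n-8m^2+6m-4 .\end{aligned}$$
This holds for both meanings of $W$, which proves the theorem. $\square$

By Lemma 1 and the paragraph following it, the bound applies to iterations of actual runs on smooth functions that are bounded below and have bounded Hessians. Since $\theta$ in (4) was arbitrary, case (a) also covers the dense initialization of [3], which changes only this scalar.

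For the memory $m=5$ used in [4], the theorem gives $16n-200$ additions for the exact steps, against a leading term of $20n$ in the algorithms. After three Newton iterations it gives $14n-200$.

## 7 Sharpness of the bounds

The next result combines the implementation of [4] with Winograd's inner product identity [16]. We record it to show that neither leading constant in Theorem 8 can be raised.

**Proposition 9** *Without free preprocessing, steps (a) and (b) can be computed with $4mn+O(n+m^3)$ additions per iteration. They can also be computed with $2mn+O(n+m^3)$ multiplications per iteration.*

*Proof.* Let $V$ be the $n\times2m$ matrix of stored vectors. The implementation in [4, Section 7] uses one product with $V^T$, one product with $V$, and a bounded number of operations on single vectors. Its remaining work concerns matrices of order $2m$ and a polynomial of degree at most $4m+2$, and costs $O(m^3)$ in our model. This gives the first bound.

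For the second bound, use the identity
$$a_1b_1+a_2b_2=(a_1+b_2)(a_2+b_1)-a_1a_2-b_1b_2 .$$
In the product with $V^T$, pair adjacent coordinates. The correction belonging to a column is computed once, when that column is stored, and the correction belonging to $g$ is shared by all columns. In the product with $V$, pair $s_i$ with $y_i$. The corrections belonging to the rows are the entries of the sum of the componentwise products of $s_i$ and $y_i$. This vector is updated in $O(n)$ operations when a pair is replaced. Each of the two products then takes $mn+O(n)$ multiplications. $\square$

Thus, for generic states with $m\to\infty$ and $m^2=o(n)$, the least number of additions for steps (a) and (b) is $(4+o(1))mn$. The least number of multiplications is $(2+o(1))mn$.

## 8 Conclusions

A multiply-add operation contains one addition. In exact arithmetic, the $4mn$ multiply-add operations of [4] are therefore asymptotically optimal for the exact boundary steps considered here. No change of representation, extra memory or preprocessing improves the leading constant. The closed form of the $(P,\infty)$ step does not improve it, and neither does stopping Newton's method after $\lceil\log_2(2m)\rceil$ iterations.

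Several questions remain open. The two upper bounds of Proposition 9 come from different implementations, so the optimal sum of additions and multiplications is located only between the leading terms $6mn$ and $8mn$. Our bound concerns individual iterations, and we have not proved a bound on the average cost along a run. It also does not cover interior quasi-Newton steps, dogleg steps, or solvers that may return any vector within a given tolerance.
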